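\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Optimal Space Partitioning for Regression Functions via Two Rounds of Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The basins of attraction of the local modes of a regression function partition its input space. In contrast to a density, a regression function or an energy landscape can often be evaluated at points of one's choice. We determine, up to logarithmic factors, how well the partition can be recovered from $n$ such evaluations. Near every multimodal Morse--Smale function of smoothness $\beta\ge3$ on the torus of dimension $d\ge 2$, the minimax misclassified volume is $n^{-(\beta-1)/(2\beta+d-2)}$ for noisy evaluations. For $d=2$ the whole partition can therefore be estimated at the optimal rate for a single mode. For exact evaluations the rate is $n^{-(\beta-1/2)/(d-1)}$ if $d\le2\beta$ and $n^{-(\beta-1)/(d-2)}$ if $d>2\beta$, and no deterministic procedure attains it. Two rounds of sampling suffice in all cases, and one round does not. The proofs rest on a stability bound for basins in terms of gradient errors averaged along integral curves, and on a covering of the basin boundaries by few such curves.
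\end{abstract}

\section{Introduction}

Qiao and Shehu (2021) carried the idea of modal clustering from densities to regression functions. Their regression mean shift algorithm has two purposes: to find the local modes of a regression function $r$, and to divide the input space into the basins of attraction of these modes. They proved rates of convergence for the modes, but not for the partition. In their main application the response is the potential energy of a protein structure, and the basins are the objects of scientific interest. This application has a feature with no analogue in density estimation. One can decide which structures to evaluate, and the decision can depend on the energies seen so far. We ask how many evaluations are needed to recover the basins.

Let $r$ have smoothness $\beta\geq 3$ in dimension $d\ge2$, and let $\sigma\geq0$ be the noise level. We show that the smallest misclassified volume achievable with $n$ evaluations is $n^{-\gamma_d}$ up to logarithmic factors, where
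\begin{align}\label{gamma}
\gamma_d=\begin{cases}
(\beta-1)/(2\beta+d-2), & \sigma>0,\\
(\beta-\frac12)/(d-1), & \sigma=0,\ d\le 2\beta,\\
(\beta-1)/(d-2), & \sigma=0,\ d>2\beta.
\end{cases}
\end{align}

Earlier work on estimating basins concerns samples that are given in advance. See Chac\'on (2015) for the population target, Arias-Castro et al.\ (2016) for the consistency of mean shift, Azizyan et al.\ (2015) for risk bounds, and Casa et al.\ (2020) for asymptotics in one dimension. The closest result is that of Chen et al.\ (2017). Under an additional condition on the Hessian along the basin boundaries, they bound the displacement of the boundaries by the uniform error of the gradient. With standard estimators this gives the exponent $(\beta-1)/(2\beta+d)$. For $\beta=3$ and $d=2$ that exponent is $1/4$, while (\ref{gamma}) gives $1/3$ with noise and $5/2$ without.

Sequential designs have been studied for other targets. The optimal exponent for locating one maximum is $(\beta-1)/(2\beta)$; see Polyak and Tsybakov (1990), and Belitser et al.\ (2012) for two-stage procedures. For decision boundaries, sampling near the boundary removes one dimension from the problem (Castro and Nowak, 2008). For one integral curve over a bounded time interval, errors in the vector field average out along the curve (Koltchinskii et al., 2007), and Chang et al.\ (2026) use a pilot estimate to place a second sample near such a curve. With exact evaluations, randomization is known to help in solving initial value problems (Heinrich and Milla, 2008) and in parametric integration (Heinrich and Sindambiwe, 1999). Our algorithm borrows the multilevel sampling of the last paper. To our knowledge the optimal rate for basins under a sequential design has not been determined before.

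The following heuristic count explains the first line of (\ref{gamma}). For accuracy $\delta$, the bias forces us to work with cells of side $s=\delta^{1/(\beta-1)}$. About $s^{1-d}$ cells meet the boundary. An integral curve crosses about $1/s$ of them, so independent gradient errors of size $\delta/\sqrt s$ should be tolerable. This precision costs $\sigma^2/(s\delta^2)$ evaluations per cell, and $\sigma^2s^{-(2\beta+d-2)}$ in total. There are two obstacles to making this rigorous.
\begin{itemize}
\item[(1)] The basin of a point is decided by its entire future. Curves near the boundary linger near saddle points, where errors grow exponentially in time, so bounds for a fixed time interval do not suffice.
\item[(2)] The boundary is not a smooth hypersurface. Its sheets accumulate on one another, and it contains critical points, near which curves move slowly and little averaging takes place.
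\end{itemize}
We resolve both with the shadowing property of Morse--Smale systems. Our contributions are as follows.
\begin{itemize}
\item[1.] We show that basins depend in a Lipschitz way on gradient errors averaged along integral curves, and we bound the size of the boundary with a weight for slow motion (Propositions~\ref{stab} and~\ref{size}). No geometric condition beyond the Morse--Smale property is needed.
\item[2.] We give a two-round algorithm that attains the exponent (\ref{gamma}), and prove that no sequential procedure has a better exponent near any multimodal Morse--Smale function (Theorems~\ref{upper} and~\ref{minimax}).
\item[3.] We show that one-round procedures lose a power of $n$, and we find the slower optimal rate of deterministic procedures with exact evaluations (Theorem~\ref{restricted}).
\end{itemize}

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their scope. Section~\ref{sec:proofs} and the appendix contain the proofs.

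\section{Two-Round Partitioning Algorithm}\label{sec:alg}

Throughout, $d\geq 2$, $\beta\geq3$ and $\sigma\ge0$ are fixed. The input space is the torus $\X=\R^d/\Z^d$, and functions on $\X$ are identified with periodic functions. This avoids edge effects, and it is the natural space for the torsion angles of a molecule. For $S\subset\X$ let $S^\rho=\{x:\dist(x,S)\le\rho\}$.

\subsection{Basins of Attraction}

Let $p\in C^2(\X)$ be a Morse function, with set of critical points $\Cr_p$ and local modes $x_1,\dots,x_m$. Let $\phi^p_t$ be the flow of $\nabla p$. Each curve $\phi_t^p(x)$ converges to critical points as $t\to\pm\infty$. Put $\lambda_p(x)=j$ if $\phi^p_t(x)\to x_j$ as $t\to\infty$, and $\lambda_p(x)=0$ if the limit is not a mode. The basins $\{\lambda_p=j\}$, $j\geq1$, are open. Their complement
\[
\B_p=\{x:\lambda_p(x)=0\}
\]
is closed, nonempty, invariant under the flow, and of volume zero. We call it the \emph{boundary}. A ball that misses $\B_p$ lies in a single basin.

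A \emph{procedure} chooses points $X_1,X_2,\dots$ and observes $Y_i=r(X_i)+\epsilon_i$. Each $X_i$ may depend on the earlier observations and on auxiliary randomness. The output is a labelling $\wh\lambda:\X\to\{0,1,2,\dots\}$, and its loss is the misclassified volume
\[
\mathcal L(\wh\lambda,r)=\inf_{\varpi}\ \vol\{x:\varpi(\wh\lambda(x))\ne\lambda_r(x)\},
\]
where $\varpi$ ranges over the permutations of the labels that fix $0$.

\subsection{The Algorithm}

Let $q=\lfloor\beta\rfloor$. Fix a smooth, compactly supported $K:\R^d\to\R$ such that $\sum_{z\in\Z^d}g(z)K(x-z)=g(x)$ for every polynomial $g$ of degree at most $q$. Such a kernel is obtained by blending the Lagrange interpolants on the blocks $k+\{0,\dots,q\}^d$, $k\in\Z^d$, with a smooth partition of unity made of integer translates. For $s_j=2^{-j}$ and the grid $\mathcal G_j=s_j\Z^d$, let
\[
P_jg(x)=\sum_{z\in\mathcal G_j}g(z)K\Big(\frac{x-z}{s_j}\Big).
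\]

The inputs of the algorithm are $\beta$, $\sigma$ and a small target accuracy $\delta>0$. Put
\[
\ell=\log\frac1\delta,\qquad s=\delta^{\frac1{\beta-1}},\qquad h=\delta^{\frac1{\beta-1/2}},\qquad
\rho=\begin{cases}h,&\sigma=0\text{ and }d=2,\\ s,&\text{otherwise.}\end{cases}
\]
Let $I$ and $J$ be the smallest integers with $s_I^{\beta-1}\le\rho$ and $s_J^{\beta-1}\le\delta$. For $j\ge I$ and $z\in\mathcal G_j$ define the local correction
\[
D_{j,z}g(x)=K\Big(\frac{x-z}{s_j}\Big)\,(P_j-P_{j-1})g(x),
\]
where $P_{I-1}$ is to be read as $0$. It vanishes outside the cell $Q_{j,z}=z+s_j\operatorname{supp}K$. It depends on the values of $g$ at a bounded number of grid points, which we call the stencil of $(j,z)$. For continuous $g$ we have $g=\sum_{j\geq I}\sum_zD_{j,z}g$.

\paragraph{Round 1.} Evaluate $r$ at each point of $\mathcal G_I$, with $1\vee\lceil\sigma^2\ell^2s_I^{-2\beta}\rceil$ repetitions. Apply $P_I$ to the averages to obtain a pilot estimate $\wh r_1$. Let $U=(\B_{\wh r_1})^{\ell\rho}$.

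\paragraph{Round 2.} Call $(j,z)$ \emph{active} if $I\le j\le J$ and $Q_{j,z}$ meets $U$. For each active pair put
\begin{align}\label{tau}
\tau_{j,z}=\frac{s_j}{s_j+(|\nabla\wh r_1(z)|-\ell\rho)_+},
\end{align}
and
\begin{align}\label{alloc}
(\pi_{j,z},\,m_{j,z})=\begin{cases}
\big(1,\ \lceil\sigma^2\ell^2\tau_{j,z}s_j^{-2}\delta^{-2}\rceil\big),&\sigma>0,\\[2pt]
\big(1\wedge \ell^2\tau_{j,z}s_j^{2\beta-2}\delta^{-2},\ 1\big),&\sigma=0.
\end{cases}
\end{align}
Select the active pairs independently with probabilities $\pi_{j,z}$. For each selected pair, make $m_{j,z}$ new evaluations at every point of its stencil; evaluations are not shared between pairs. Subtract $\wh r_1$ from the averages and apply $D_{j,z}$ to obtain a function $\wh D_{j,z}$. The output is the labelling $\lambda_{\wh r}$, where
\[
\wh r=\wh r_1+\sum_{(j,z)\text{ selected}}\pi_{j,z}^{-1}\wh D_{j,z}.
\]
If $\wh r_1$ or $\wh r$ is not a Morse function, the algorithm stops with an arbitrary output.

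\begin{remark}
Up to a constant, $\tau_{j,z}$ bounds the time that an integral curve of unit duration spends in $Q_{j,z}$. The algorithm thus spends more effort where the flow is slow. The function $\wh r$ is designed to have accurate basins, and its gradient need not be accurate to order $\delta$. Running an ascent method on $\wh r$ requires no further evaluations of $r$.
\end{remark}

\section{Theoretical Analysis of the Partition Estimator}\label{sec:theory}

We write $\|\cdot\|_{C^\beta}$ for the usual norm of $C^\beta(\X)$, a H\"older norm when $\beta$ is not an integer, and $d_H$ for the Hausdorff distance. The results hold uniformly near a reference function $r_0$, which the algorithm does not know. We use the following assumptions.

\medskip
Assumption {\bf A1}: $r_0\in C^\beta(\X)$.

Assumption {\bf A2}: $r_0$ is a Morse--Smale function. That is, its critical points are nondegenerate, and the stable and unstable manifolds of its gradient flow intersect transversally.

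Assumption {\bf E}: Given $X_i$, the earlier observations and the auxiliary randomness, the law of $\epsilon_i$ depends only on $X_i$ and satisfies $\E e^{v\epsilon_i}\le e^{v^2\sigma^2/2}$ for all $v\in\R$.
\medskip

Assumption {\bf A2} is the standard genericity condition for gradient flows (Smale, 1961), and is also made by Chen et al.\ (2017). Let
\[
\N=\{p\in C^2(\X):\|p-r_0\|_{C^2}\le\eta_0\},
\]
where $\eta_0>0$ is sufficiently small, depending only on $r_0$. Every $p\in\N$ is a Morse function whose modes lie close to those of $r_0$, and we number them accordingly.

\subsection{Stability and Size of the Boundary}

\begin{proposition}\label{stab}
Under assumptions {\bf A1} and {\bf A2}, there exist $\kappa,C>0$ with the following property. Let $p,\wt p\in\N$ and $\Delta>0$, and suppose that
\begin{align}\label{weak}
\sup_{0\le T\le1}\Big|\int_0^T(\nabla\wt p-\nabla p)(\phi^p_t(x))\,dt\Big|\le\Delta+\kappa\dist(x,\B_p)\quad\text{for all }x\in\X.
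\end{align}
Then $\lambda_{\wt p}=\lambda_p$ outside $\B_p^{C\Delta}$, and $d_H(\B_p,\B_{\wt p})\le C\Delta$.
\end{proposition}

Taking $\Delta=\|\nabla\wt p-\nabla p\|_\infty$ gives a bound of the form in Chen et al.\ (2017), without their additional condition. Condition (\ref{weak}) is much weaker than a uniform bound. It allows cancellation along curves, and large errors away from the boundary.

\begin{proposition}\label{size}
Under assumptions {\bf A1} and {\bf A2}, there exist $a,C>0$ such that for all $p\in\N$ and $0<\varepsilon\le1/2$,
\[
\int_{\B_p^\varepsilon}\frac{dx}{|\nabla p(x)|}\le C\varepsilon\log^a\frac1\varepsilon
\qquad\text{and}\qquad \vol(\B_p^\varepsilon)\le C\varepsilon\log^a\frac1\varepsilon.
\]
\end{proposition}

Stable manifolds are known to have finite volume when the metric has a special form near the critical points (Harvey and Lawson, 2001). Here the metric is given, and we need to control neighborhoods of the whole boundary with a singular weight.

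\subsection{Upper Bound}

Fix $A>\|r_0\|_{C^\beta}$ and $0<\eta\le\eta_0/2$, and let
\[
\F=\{r:\|r\|_{C^\beta}\le A,\ \|r-r_0\|_{C^2}\le\eta\}.
\]

\begin{theorem}\label{upper}
Under assumptions {\bf A1}, {\bf A2} and {\bf E}, there exist $a,C,\delta_0>0$ such that for all $r\in\F$ and $0<\delta\le\delta_0$ the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(1)] $\wh r$ and $r$ have the same number of modes, $d_H(\B_{\wh r},\B_r)\le C\delta$, and every point outside $\B_r^{C\delta}$ receives the correct label.
\item[(2)] $\mathcal L(\lambda_{\wh r},r)\le C\delta\log^a(1/\delta)$.
\item[(3)] The algorithm makes at most $C\delta^{-1/\gamma_d}\log^a(1/\delta)$ evaluations.
\end{itemize}
\end{theorem}

\begin{remark}
The bounded transformation of Qiao and Shehu (2021) removes all tail conditions. Suppose that the errors are i.i.d.\ with an arbitrary law, and replace $Y_i$ by $\xi(Y_i)$, where $\xi$ is the logistic function. The new regression function is $G\circ r$, where $G(v)=\E\xi(v+\epsilon_1)$ is smooth and $G'>0$. As in their Lemma 3.1, it has the same integral curves as $r$ up to a change of time, and it satisfies {\bf A1} and {\bf A2} if $r$ does. The new errors satisfy {\bf E} with $\sigma=1/2$. Theorem~\ref{upper} then gives the exponent $(\beta-1)/(2\beta+d-2)$ for the basins of $r$.
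\end{remark}

\subsection{Minimax Optimality}

Let the errors be independent $N(0,\sigma^2)$ variables, and define
\[
R_n=\inf\ \sup_{r\in\F}\E\,\mathcal L(\wh\lambda,r),
\]
where the infimum is over all procedures that make at most $n$ evaluations.

\begin{theorem}\label{minimax}
Suppose that {\bf A1} and {\bf A2} hold and that $r_0$ has at least two modes. There exist $a,c,C>0$ such that for all large $n$,
\[
c\,n^{-\gamma_d}\le R_n\le C\,n^{-\gamma_d}\log^an.
\]
\end{theorem}

\begin{remark}
a). The lower bound holds in every neighborhood of every such $r_0$, for procedures that know $r_0$ and may use $n$ rounds. The exponent is therefore the same near all these functions, whatever the number and shape of their saddle points.\\
b). For $d=2$ and $\sigma>0$ we get $\gamma_2=(\beta-1)/(2\beta)$. This is the exponent of Polyak and Tsybakov (1990) for locating one maximum.
\end{remark}

The next theorem shows that the algorithm needs both its second round and, when $\sigma=0$, its random selection. Define $R_n^{\rm one}$ like $R_n$, but over procedures that choose all points, possibly at random, before seeing any response. For $\sigma=0$, define $R_n^{\rm det}$ over sequential procedures with no auxiliary randomness.

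\begin{theorem}\label{restricted}
Under the assumptions of Theorem~\ref{minimax}, there exist $a,c,C>0$ such that for all large $n$,
\[
R_n^{\rm one}\ge c\,n^{-\gamma_{d+1}}\qquad\text{and}\qquad c\,n^{-\frac{\beta-1}{d-1}}\le R_n^{\rm det}\le C\,n^{-\frac{\beta-1}{d-1}}\log^an.
\]
\end{theorem}

Note that $\gamma_{d+1}<\gamma_d$, and that $(\beta-1)/(d-1)<\gamma_d$ when $\sigma=0$.

\section{Discussions}\label{sec:disc}

Our results say where evaluations should go when the aim is to partition a landscape. After a coarse survey, none are needed near the modes. They should be placed along the boundaries, with more weight where the gradient is small. When evaluations are exact, a random subset of the fine corrections does better than any deterministic design of the same size.

The upper and lower bounds differ by a power of $\log n$, and in our proof this power depends on $r_0$. We have counted evaluations of $r$ and have not tried to minimize the remaining computation. We have not treated unknown smoothness, $\beta<3$, domains with a boundary, or Morse functions that violate transversality.

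\section{Proofs}\label{sec:proofs}

The constants $a,c,C$ may change from line to line. They are uniform over $p\in\N$ and $r\in\F$. For a sequence $v=(v_t)$ we write $\|v\|=\sup_t|v_t|$. The difference of two nearby points of $\X$ is regarded as a vector.

We first record some elementary facts. Choose $b_0$ and $\eta_0$ so small that the balls of radius $2b_0$ about the critical points $o$ of $r_0$ are disjoint, and that on each of them $\|\nabla^2p-\nabla^2r_0(o)\|$ is at most a tenth of the least singular value of $\nabla^2r_0(o)$, for all $p\in\N$. After decreasing $\eta_0$, the following hold for $p\in\N$.
\begin{itemize}
\item[(F1)] Each of these balls contains exactly one critical point of $p$. It lies within $b_0/2$ of the center and has the same index. There are no other critical points, and $c\dist(x,\Cr_p)\le|\nabla p(x)|\le C\dist(x,\Cr_p)$.
\item[(F2)] The ball of radius $b_0$ about a mode of $p$ lies in its basin.
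\item[(F3)] While $x(t)=\phi^p_t(x)$ stays within $b_0$ of $o\in\Cr_p$, the function $|x(t)-o|^2$ is convex. Indeed, half its second derivative is $2|\nabla p|^2+\langle\nabla^2p\,(x(t)-o)-\nabla p,\nabla p\rangle\geq0$.
\item[(F4)] For $|t|\le1$, the map $\phi_t^p$ is $C$-Lipschitz and $c|\nabla p(x)|\le|\nabla p(\phi^p_t(x))|\le C|\nabla p(x)|$.
\end{itemize}
Let $F_p=\phi_1^p$. By the variational equation, $F_p\to F_{r_0}$ in $C^1$ as $p\to r_0$ in $C^2$. Hence
\begin{align}\label{modulus}
\mu(b):=\sup_{p\in\N}\ \sup_{|x-x'|\le b}\|DF_p(x)-DF_p(x')\|\longrightarrow0\quad\text{as }(b,\eta_0)\to0.
\end{align}
An \emph{orbit} is a sequence with $y_{t+1}=F_p(y_t)$. The \emph{defect} of a sequence $(z_t)$ is $\sup_t|z_{t+1}-F_p(z_t)|$.

\begin{lemma}\label{shadow}
Under {\bf A1} and {\bf A2} there exist $L,\Delta_0>0$ such that the following hold for all sufficiently small $\eta_0$. Let $p\in\N$, and let $z_0,z_1,\dots$ be a finite or infinite sequence with defect $\Delta\le\Delta_0$.
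\begin{itemize}
\item[(a)] For every bounded $(e_t)$ there is $(v_t)$ with $v_{t+1}-DF_p(z_t)v_t=e_t$ and $\|v\|\le L\|e\|$.
\item[(b)] There is an orbit $y$ with $\|y-z\|\le2L\Delta$.
\end{itemize}
\end{lemma}

This is the known Lipschitz shadowing property; see Pilyugin (1999). The appendix gives a short proof of the uniform version stated here.

\subsection{Proof of Proposition~\ref{stab}}
\begin{proof}
Choose $\kappa_1>0$ with $3\kappa_1\sqrt d\le\Delta_0$, $6L\kappa_1<1$ and $6L\kappa_1\sqrt d\le b_0$. Since $\nabla\wt p$ is $C$-Lipschitz, Gr\"onwall's inequality bounds $|F_{\wt p}(x)-F_p(x)|$ by $C_1$ times the left side of (\ref{weak}). With $\kappa=\kappa_1/C_1$ and $\Delta'=\Delta/\kappa$ we get
\begin{align}\label{graded}
|F_{\wt p}(x)-F_p(x)|\le\kappa_1\big(\Delta'+\dist(x,\B_p)\big),\quad x\in\X.
\end{align}

Let $D=\dist(z_0,\B_p)>\Delta'$ and $z_t=\phi^{\wt p}_t(z_0)$. Let $T\le\infty$ be the first integer with $\dist(z_T,\B_p)>2D$. Up to time $T$ the sequence has defect at most $3\kappa_1D\le\Delta_0$ for $F_p$. By Lemma~\ref{shadow}(b), some orbit $y$ of $F_p$ stays within $6L\kappa_1D<D$ of it up to that time. In particular $\lambda_p(y_0)=\lambda_p(z_0)$.

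If $T<\infty$, then also $\lambda_p(z_T)=\lambda_p(y_T)=\lambda_p(z_0)$, and we start again from $z_T$. Each restart at least doubles $D$, so eventually $T=\infty$. Then $y_t$ converges to the mode of $p$ with number $\lambda_p(z_0)$, and $z_t$ converges to a critical point of $\wt p$ within $b_0$ of that mode. By (F1), $\lambda_{\wt p}(z_0)=\lambda_p(z_0)$.

This proves the first claim and shows that $\B_{\wt p}\subset\B_p^{\Delta'}$. Therefore $\dist(x,\B_p)\le\dist(x,\B_{\wt p})+\Delta'$, and (\ref{graded}) holds with $p$ and $\wt p$ exchanged and $2\Delta'$ in place of $\Delta'$. The same argument gives $\B_p\subset\B_{\wt p}^{2\Delta'}$.
\end{proof}

\subsection{Proof of Proposition~\ref{size}}
\begin{proof}
The second bound follows from the first. By (F1) and $d\ge2$, the integral of $1/|\nabla p|$ over $\X$ is bounded, so we may take $\varepsilon$ small. The idea is to cover the set of boundary orbits in the space of bounded sequences, where it is locally a Lipschitz graph.

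{\bf Step 1.} Let $(x_t)_{t\in\Z}$ be an orbit. By (F1) and (F4), $p(x_{t+1})-p(x_t)\ge c\dist(x_t,\Cr_p)^2$. Fix $o\in\Cr_p$ and $k\in\Z$, and consider the times at which $\dist(x_t,\Cr_p)=|x_t-o|\in(2^{-k-1},2^{-k}]$. At these times $|p(x_t)-p(o)|\le C4^{-k}$, and $p$ increases by at least $c4^{-k}$ in the next step. So there are at most $C$ of them. Summing over $o$ and $k$ gives
\begin{align}\label{time}
\#\{t:\dist(x_t,\Cr_p)>u\}\le C\log(1/u),\qquad0<u\le1/2.
\end{align}

{\bf Step 2.} Let $x\in\B_p$ with $\dist(x,\Cr_p)>\varepsilon$. Follow its orbit backward and forward until, in each direction, it first comes within $\varepsilon$ of $\Cr_p$. By (\ref{time}) the resulting segment has at most $T:=\lceil C\log(1/\varepsilon)\rceil$ terms. Its last term is within $\varepsilon$ of some $o\in\Cr_p$, which is not a mode by (F2). By (F3), the integral curve joining the ends of the segment leaves $\Cr_p^{b_0}$. Hence $|\nabla p|\ge2c_0$ at some term, for a constant $c_0>0$ depending only on $r_0$.

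Append $o,o,\dots$ to the segment. The new sequence has defect at most $C\varepsilon$, so Lemma~\ref{shadow}(b) gives an orbit $(y_t)_{t\geq0}$ within $C\varepsilon$ of it. This orbit satisfies
\begin{align}\label{Y}
\max_t|\nabla p(y_t)|\ge c_0,\qquad |y_t-o|\le C\varepsilon\text{ for }t\ge T,\qquad y_t\to o,
\end{align}
and $|x-y_t|\le C\varepsilon$ for some $t\le T$. Let $\mathcal Y$ be the set of all orbits that satisfy (\ref{Y}) for some critical point $o$ other than a mode.

{\bf Step 3.} Let $b$ be a small constant, to be fixed in Step 4, and suppose that $C\varepsilon\le b$. Partition $\X$ into the closed balls of radius $b$ about the points of $\Cr_p$ and a bounded number of other sets of diameter at most $b$. Record which set contains $y_t$, for each $t$. By (F4), an orbit cannot pass from one of the balls to another in one step. By (\ref{time}), the record of $y\in\mathcal Y$ therefore changes at most $C\log(1/b)$ times, and it is constant from time $T$ on. Thus $\mathcal Y$ is the union of at most $CT^a$ classes, each of diameter at most $2b$ in the norm $\|\cdot\|$.

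{\bf Step 4.} Fix a class and an orbit $y^*$ in it. Put $A_t=DF_p(y_t^*)$ and $w_t=\nabla p(y^*_t)$, and choose $t_0$ with $|w_{t_0}|\ge c_0$. For each $y$ in the class there is a time shift $u$, with $|u|\le Cb\le1$, such that the orbit $\bar y_t=\phi^p_u(y_t)$ satisfies
\[
\langle\bar y_{t_0}-y^*_{t_0},w_{t_0}\rangle=0,\qquad\|\bar y-y^*\|\le Cb.
\]
This holds because the flow crosses the hyperplane in question with speed at least $c_0/2$ near $y^*_{t_0}$. The constants $C$ in this step do not depend on $b$ or $\eta_0$.

Let $V$ be the space of bounded solutions of $k_{t+1}=A_tk_t$, $t\ge0$. The matrices $A_t$ are invertible and converge to $\exp(\nabla^2p(o))$. This symmetric matrix has an eigenvalue above $1$ and none equal to $1$. For large $t$, therefore, $A_t$ preserves the cone of vectors whose expanding component is at least as long as their contracting component, and lengthens the former by a fixed factor. So some solution is unbounded, and $\dim V\le d-1$. Since $w\in V$, the subspace
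\[
V_0=\{k\in V:\langle k_{t_0},w_{t_0}\rangle=0\}
\]
has dimension at most $d-2$.

Let $v$ be the difference of two shifted orbits from the class. Then $|v_{t+1}-A_tv_t|\le\mu(Cb)\|v\|$. By Lemma~\ref{shadow}(a) there is $k\in V$ with $\|v-k\|\le L\mu(Cb)\|v\|$. As $\langle v_{t_0},w_{t_0}\rangle=0$, subtracting from $k$ a multiple of $w$ of norm at most $C\|v-k\|$ puts it in $V_0$. Hence $\dist(v,V_0)\le C\mu(Cb)\|v\|$.

By Auerbach's lemma there is a linear projection $\Pi$ from the bounded sequences onto $V_0$ with norm at most $d$. Using (\ref{modulus}), fix $b$ and $\eta_0$ so small that
\[
\|v-\Pi v\|\le(1+d)\dist(v,V_0)\le\|v\|/2.
\]
The map $\bar y\mapsto\Pi(\bar y-y^*)$ then sends an $\varepsilon$-separated set of shifted orbits to an $\varepsilon/2$-separated subset of a bounded ball of $V_0$. The shifted orbits of the class therefore have an $\varepsilon$-net with at most $C\varepsilon^{2-d}$ elements.

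{\bf Step 5.} Consider the arcs $\{\phi^p_u(z):|u|\le1\}$, where $z$ is a critical point or a term with index $t\le T$ of an orbit in one of the nets. There are at most $CT^{a+1}\varepsilon^{2-d}$ arcs. By Steps 2--4 and (F4), their $C\varepsilon$-neighborhoods cover $\B_p^\varepsilon$.

If $|\nabla p(z)|\geq C'\varepsilon$ for a large constant $C'$, the neighborhood of the arc has volume at most $C|\nabla p(z)|\varepsilon^{d-1}$, and $|\nabla p|\ge c|\nabla p(z)|$ on it. Otherwise it lies within $C\varepsilon$ of a critical point, and we use (F1). In both cases the integral of $1/|\nabla p|$ over it is at most $C\varepsilon^{d-1}$. Summing over the arcs completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
\begin{proof}
Let $\delta$ be small. Note that $s/2<s_J\le s$, that there are at most $C\ell$ levels, and that the cells of one level have bounded overlap.

{\bf Step 1. The pilot.} With probability at least $1-\delta^2$, all averages in Round 1 are within $s_I^\beta$ of their means. We condition on such an outcome of Round 1 and put $g=r-\wh r_1$.

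On a ball of radius $Cs_j$, the function $r$ is within $Cs_j^\beta$ of a polynomial of degree at most $q$. Since $P_I$ reproduces these polynomials, $\|g\|_\infty\le Cs_I^\beta$, and the derivatives of $\wh r_1$ of order $q+1$ are bounded by $Cs_I^{\beta-q-1}$. For $j\ge I$ it follows that $g$ is also within $Cs_j^\beta$ of such a polynomial on each ball of radius $Cs_j$. For $j>I$ the operator $P_j-P_{j-1}$ annihilates these polynomials. Hence
\begin{align}\label{detail}
\|D_{j,z}g\|_{C^k}\le Cs_j^{\beta-k},\qquad k=0,1,2,\quad j\ge I.
\end{align}
Summing gives $\|\nabla g\|_\infty\le C\rho$ and $\|g\|_{C^2}\le Cs_I^{\beta-2}$. So $\wh r_1\in\N$, and Proposition~\ref{stab} gives $d_H(\B_r,\B_{\wh r_1})\le C\rho$. In particular,
\begin{align}\label{outside}
\dist(x,\B_r)\ge\ell\rho/2\quad\text{for }x\notin U.
\end{align}

{\bf Step 2. The bias.} Write $\wh r-r=Z-H$, where $Z=\wh r-\E\wh r$ and $H$ is the sum of $D_{j,z}g$ over all inactive pairs with $j\geq I$. By (\ref{detail}), $\|H\|_{C^2}\le Cs_I^{\beta-2}$ and $\|\nabla H\|_\infty\le C\rho$. At a point of $U$ only the levels $j>J$ contribute, so $|\nabla H|\le C\delta$ there. With (\ref{outside}) this gives $|\nabla H|\le C\delta+C\ell^{-1}\dist(\cdot,\B_r)$ everywhere. Since $\B_r$ is invariant, (F4) yields
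\begin{align}\label{bias}
|\nabla H(\phi^r_t(x))|\le C\delta+C\ell^{-1}\dist(x,\B_r),\qquad x\in\X,\ 0\le t\le1.
\end{align}

{\bf Step 3. The size of $Z$.} We have $\tau_{j,z}\ge cs_j$. If $\sigma=0$, only pairs with $\pi_{j,z}<1$ contribute to $Z$, and (\ref{alloc}) and (\ref{detail}) give
\[
\|Z\|_{C^2}\le C\sum_{j=I}^J\frac{s_j^{\beta-2}\delta^2}{\ell^2s_j^{2\beta-1}}\le C\ell^{-2}s^{\beta-3}.
\]
If $\sigma>0$, each average used for $(j,z)$ has a sub-Gaussian error with variance proxy
\begin{align}\label{proxy}
\frac{\sigma^2}{m_{j,z}}\le\frac{s_j^2\delta^2}{\ell^2\tau_{j,z}}.
\end{align}
With probability at least $1-\delta^2$, all these errors are at most $C\delta\sqrt{s_j}$, and then $\|Z\|_{C^2}\le C\delta s^{-3/2}=Cs^{\beta-5/2}$. In both cases the bound tends to zero with $\delta$, because $\beta\ge3$. Thus $\wh r\in\N$ and $\|Z\|_{C^2}\le1$ with probability at least $1-\delta^2$.

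{\bf Step 4. Averaging along curves.} Fix $x\in\X$ and $T\in[0,1]$. Let $t_{j,z}$ be the time that $\phi_t^r(x)$, $0\le t\le1$, spends in $Q_{j,z}$. We claim that
\begin{align}\label{occupation}
\sum_zt_{j,z}\le C\qquad\text{and}\qquad t_{j,z}\le\frac{Cs_j}{s_j+|\nabla r(z)|}\le C\tau_{j,z}.
\end{align}
The first bound follows from bounded overlap, and the last from $\|\nabla g\|_\infty\le\ell\rho$. The middle bound is trivial unless $v=|\nabla r(z)|$ exceeds a large multiple of $s_j$. In that case $r$ increases at rate at least $v^2/4$ while the curve is in $Q_{j,z}$, and the oscillation of $r$ on this cell is at most $Cs_jv$. Since $r$ never decreases along the curve, $t_{j,z}\le Cs_j/v$.

The vector $W(x,T)=\int_0^T\nabla Z(\phi^r_t(x))\,dt$ is a sum of independent centered terms, one for each active pair. Suppose first that $\sigma=0$. By (\ref{detail}) and (\ref{occupation}), a term with $\pi_{j,z}<1$ has norm and variance bounded respectively by
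\[
\frac{Cs_j^{\beta-1}t_{j,z}}{\pi_{j,z}}\le\frac{C\delta^2}{\ell^2s_j^{\beta-1}}\le\frac{C\delta}{\ell^2}
\qquad\text{and}\qquad
\frac{Cs_j^{2\beta-2}t_{j,z}^2}{\pi_{j,z}}\le\frac{C\delta^2t_{j,z}}{\ell^2},
\]
and the other terms vanish. If $\sigma>0$, a term is a combination of boundedly many averaged errors, with coefficients of norm at most $Ct_{j,z}/s_j$. By (\ref{proxy}) and (\ref{occupation}), its coordinates have variance proxy at most $C\delta^2t_{j,z}/\ell^2$.

In both cases the variances or proxies add up to at most $C\delta^2/\ell$. Bernstein's inequality or the sub-Gaussian tail bound gives
\[
\mathbb P\big(|W(x,T)|>u\delta\big)\le2d\,e^{-cu\ell},\qquad u\ge1.
\]
When $\|Z\|_{C^2}\le1$, the function $W$ is $C$-Lipschitz. A union bound over a $\delta$-net of $\X\times[0,1]$, with $u$ a large constant, shows that $\sup|W|\le C\delta$ outside a further event of probability $\delta^2$.

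Together with (\ref{bias}), this gives (\ref{weak}) for $p=r$, $\wt p=\wh r$ and $\Delta=C\delta$, as soon as $C/\ell\le\kappa$. Claim (1) follows from Proposition~\ref{stab}, and claim (2) then follows from Proposition~\ref{size}.

{\bf Step 5. The number of evaluations.} Write $\lesssim$ for an inequality up to a factor $C\ell^a$. Let $\Sigma_j$ be the sum of $\tau_{j,z}$ over the active pairs of level $j$, and put $\varepsilon_j=\ell\rho+s_j$. The grid cube of side $s_j$ at an active $z$ lies within $C\varepsilon_j$ of $\B_{\wh r_1}$. If $|\nabla\wh r_1(z)|\ge2\varepsilon_j$, then $\tau_{j,z}\le Cs_j/|\nabla\wh r_1(x)|$ for all $x$ in this cube. By (F1), at most $C(\varepsilon_j/s_j)^d$ grid points have $|\nabla\wh r_1(z)|<2\varepsilon_j$. Proposition~\ref{size}, applied to $\wh r_1$, gives
\begin{align}\label{Sigma}
\Sigma_j\lesssim\varepsilon_js_j^{1-d}+(\varepsilon_j/s_j)^d.
\end{align}
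Whenever $\rho\le2s_j$, it follows that $\Sigma_j\lesssim s_j^{2-d}$. Since $\tau_{j,z}\geq cs_j$, the number of active pairs of level $j$ is then $\lesssim s_j^{1-d}$. If $\rho=s$, this applies to every $j\le J$.

\emph{Case $\sigma>0$.} The cost of Round 2 is
\[
\lesssim\sum_{j=I}^J\big(s_j^{1-d}+s_j^{-d}\delta^{-2}\big)\lesssim s^{-(2\beta+d-2)}=\delta^{-1/\gamma_d}.
\]
The cost of Round 1 is $\lesssim s^{-(2\beta+d)/(\beta-1)}$, which is smaller because $\beta\ge3$.

\emph{Case $\sigma=0$, $d\ge3$.} The expected cost of level $j$ is $\lesssim\min\{s_j^{1-d},s_j^{2\beta-d}\delta^{-2}\}$. Use the first expression when $s_j\ge h$ and the second when $s/2<s_j<h$. Since $\delta^2=h^{2\beta-1}=s^{2\beta-2}$, the expected cost of Round 2 is
\[
\lesssim\max\{h^{1-d},s^{2-d}\}=\delta^{-1/\gamma_d}.
\]
Round 1 costs at most $Cs^{-d/(\beta-1)}\le Cs^{-d/2}\le Cs^{-4(d-1)/5}\le Ch^{1-d}$.

\emph{Case $\sigma=0$, $d=2$.} Here $\rho=h$. A level with $s_j\ge h$ costs $\lesssim1/s_j\le1/h$. For $s_j<h$, (\ref{Sigma}) gives $\Sigma_j\lesssim(h/s_j)^2$, and the expected cost is $\lesssim h^2s_j^{2\beta-4}\delta^{-2}\le1/h$. Round 1 costs at most $Ch^{-2/(\beta-1)}\le C/h$. Finally, $1/h=\delta^{-1/\gamma_2}$.

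When $\sigma=0$, the number of selected pairs is a sum of independent Bernoulli variables. By Chernoff's inequality it exceeds twice the above bound on its mean with probability at most $\delta^2$. This proves claim (3). The total probability of failure is at most $4\delta^2\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{minimax}}
\begin{proof}
For the upper bound, run the algorithm with $\delta=n^{-\gamma_d}\log^{a'}n$ for a large constant $a'$, and stop it if it asks for more than $n$ evaluations. The loss is at most $1$, so Theorem~\ref{upper} gives the claim.

We turn to the lower bound. By (F1) and (F2), the ball of radius $b_0/2$ about the $j$th mode of $r_0$ has label $j$ for every $r\in\F$. Given any output, rename the label that covers most of the $j$th ball as $j$, if this is possible for all $j$. When the loss is less than half the volume of one ball, this is an optimal matching. After renaming, therefore, $\vol\{\wh\lambda\ne\lambda_r\}\le C\mathcal L(\wh\lambda,r)$ in all cases. It suffices to bound $\E\vol\{\wh\lambda\ne\lambda_r\}$ from below.

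{\bf Step 1. A smooth piece of the boundary.} As $v$ decreases, each mode creates a component of $\{r_0\ge v\}$, and in the end there is only one component. Components merge only through the attachment of one-dimensional cells (Milnor, 1963, \S3). So there is a critical point $o$ with a one-dimensional unstable manifold whose two branches lie in different components of $\{r_0>r_0(o)\}$.

A branch is tangent to the stable manifold that contains it. By transversality that manifold has dimension $d$, so each branch converges to a mode. The two modes are different, and we number them $1$ and $2$. The local stable manifold of $o$ is a $C^2$ hypersurface, because $r_0\in C^3$. By the Hartman--Grobman theorem and the openness of the basins, its two sides near $o$ lie in basins $1$ and $2$. See Palis and de Melo (1982) for these facts on hyperbolic equilibria.

Take $x_*\ne o$ on this hypersurface close to $o$, and use the level set of $r_0$ through $x_*$ as a cross-section. We obtain $C^2$ coordinates
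\[
(t,y,u)\in(-4b,4b)\times(-4b,4b)^{d-2}\times(-4b,4b)
\]
near $x_*$, for some $b>0$, in which the flow of $r_0$ is translation in $t$. Points with $u>0$ have label $1$, points with $u<0$ have label $2$, and $r_0-r_0(x_*)$ has the sign of $t$. For $d=2$ the coordinate $y$ is absent.

{\bf Step 2. Perturbations.} In this proof $s$ is a small free parameter. Pack $(-2b,-b)\times(-b,b)^{d-2}$ with a grid of cubes of side $s$. Let $z_{ik}=(t_k,y_i,0)$ correspond to their centers, where $i\le M\asymp s^{2-d}$ and $k\le M'\asymp1/s$. Fix a smooth $\chi\ge0$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. In the original coordinates, let
\[
f_{ik}(x)=c_1s^{\beta-1}\langle\nabla u(z_{ik}),x-z_{ik}\rangle\,\chi\Big(\frac{x-z_{ik}}{c_2s}\Big),\qquad
f_\omega=\sum_{i,k}\omega_{ik}f_{ik},\quad\omega_{ik}\in\{-1,0,1\}.
\]
Choose $c_2$ so that $f_{ik}$ is supported in the coordinate cube of side $s/2$ about $z_{ik}$. Then $\|f_\omega\|_{C^\beta}\le Cc_1$, and $\|f_\omega\|_{C^j}\le Cs^{\beta-j}$ for $j\le2$. So $r_\omega=r_0+f_\omega\in\F$ if $c_1$ and $s$ are small. We call $f_{i1},\dots,f_{iM'}$ the $i$th \emph{string} of bumps.

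On the support of $f_{ik}$, at points with $u=0$, we have $\langle\nabla u(z_{ik}),x-z_{ik}\rangle=O(s^2)$. At such points $\langle\nabla u,\nabla f_{ik}\rangle=c_1s^{\beta-1}\big(|\nabla u(z_{ik})|^2\chi+O(s)\big)$. Hence, for a small $c_3>0$ and $|y-y_i|\le c_3s$,
\begin{align}\label{aik}
\alpha_{ik}(y):=\int\langle\nabla u,\nabla f_{ik}\rangle(t,y,0)\,dt\in[cs^\beta,Cs^\beta].
\end{align}
For such $y$ put $S_\omega(y)=\sum_k\omega_{ik}\alpha_{ik}(y)$. Then $|S_\omega(y)|\le C_2s^{\beta-1}$ for all $\omega$.

Consider a point $x=(t,y,u)$ with
\begin{align}\label{region}
-3b<t<-2b,\qquad|y-y_i|\le c_3s,\qquad|u|\le2C_2s^{\beta-1}.
\end{align}
By Gr\"onwall's inequality, its integral curve for $r_\omega$ stays within $Cs^{\beta-1}$ of $(t+v,y,0)$ for times $0\le v\le4b$. The latter curve meets only the $i$th string. Along the former, the coordinate $u$ has derivative $\langle\nabla u,\nabla f_\omega\rangle$, which is a $Cs^{\beta-2}$-Lipschitz function. At time $4b$ this coordinate therefore equals $u+S_\omega(y)+O(s^{2\beta-3})$. The curve is then in $\{r_0>r_0(x_*)\}$, where $f_\omega$ vanishes, and from there on it follows the flow of $r_0$. Since $2\beta-3\ge\beta$, we conclude that
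\begin{align}\label{label}
\lambda_{r_\omega}(x)=\begin{cases}1,&u+S_\omega(y)>Cs^\beta,\\2,&u+S_\omega(y)<-Cs^\beta.\end{cases}
\end{align}

{\bf Step 3. One sign for each string.} We use Assouad's method. Let $\omega_{ik}=\omega_i$, with independent uniform signs $\omega_i$. By (\ref{aik}) and (\ref{label}), the sign $\omega_i$ determines the label on the part of (\ref{region}) where $|u|\le cs^{\beta-1}$. These sets are disjoint, and each has volume at least $cs^{\beta-1}/M$. Let $\mathbb P_\omega$ be the law of the whole run, and let $\omega^i$ be $\omega$ with the $i$th sign reversed. The risk averaged over $\omega$ is at least
\[
cs^{\beta-1}(1-\overline{\rm TV}),
\]
where $\overline{\rm TV}$ is the average over $\omega$ and $i$ of the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^i}$. Let $N_i$ be the number of evaluations in the supports of the $i$th string, so that $\sum_iN_i\le n$.

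If $\sigma>0$, the chain rule gives ${\rm KL}(\mathbb P_\omega,\mathbb P_{\omega^i})\le Cs^{2\beta}\E_\omega N_i/\sigma^2$. By the inequalities of Pinsker and Jensen, $\overline{\rm TV}^2\le Cns^{2\beta+d-2}/\sigma^2$. Taking $s$ to be a small multiple of $n^{-1/(2\beta+d-2)}$ gives the first line of (\ref{gamma}).

If $\sigma=0$, the runs under $\omega$ and $\omega^i$ with the same auxiliary randomness coincide unless $N_i\ge1$. Hence $\overline{\rm TV}\le n/M\le Cns^{d-2}$. For $d\ge3$, taking $s$ to be a small multiple of $n^{-1/(d-2)}$ gives the third line of (\ref{gamma}).

{\bf Step 4. One sign for each bump.} Let $\sigma=0$. We adapt the argument of Bakhvalov (1959). Let all $\omega_{ik}$ be independent uniform signs, and take $s$ to be a small multiple of $n^{-1/(d-1)}$, so that $n\le MM'/4$. Condition on the auxiliary randomness and on the signs of the bumps whose supports were evaluated. The output is then fixed, and the other signs are still independent and uniform. In at least half of the strings, at least half of the bumps were not evaluated.

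For such a string $i$ and $|y-y_i|\le c_3s$, write $S_\omega(y)=S'(y)+S''(y)$, where $S'$ collects the evaluated bumps. By (\ref{aik}), $S''(y)$ is a Rademacher sum with variance at least $cs^{2\beta-1}$. By symmetry and the Paley--Zygmund inequality, there is $c_4>0$ such that each of the two events $\pm S''(y)\ge2c_4s^{\beta-1/2}$ has probability at least $3/32$.

By (\ref{label}), every point of (\ref{region}) with $|u+S'(y)|\le c_4s^{\beta-1/2}$ is therefore mislabelled with conditional probability at least $3/32$. Over all the strings in question, these points have volume at least $cs^{\beta-1/2}$. This gives the second line of (\ref{gamma}).
\end{proof}

\subsection{Proof of Theorem~\ref{restricted}}
\begin{proof}
\emph{One round.} Replace $r_\omega$ by $r_\omega(\cdot-w)$, where $w$ is uniform on a small fixed ball and independent of everything else. These functions belong to $\F$. The supports of the bumps have total volume at most $Cs$, and the design is independent of $w$. By Markov's inequality, with probability at least $1/2$ at most $Cns$ design points lie in the translated supports.

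Condition on such a design and on $w$. Steps 3 and 4 of the preceding proof count only evaluations in the supports, so they apply with $Cns$ in place of $n$. Their requirements become that $ns^{2\beta+d-1}$, $ns^{d-1}$ and $ns^d$, respectively, be small. These are the earlier requirements with $d+1$ in place of $d$, which gives $R_n^{\rm one}\ge cn^{-\gamma_{d+1}}$.

\emph{Deterministic procedures.} Take $s$ as in Step 4 and run the procedure on $r_0$. Put $\omega_{ik}=0$ for the bumps whose supports were evaluated, and $\omega_{ik}=1$ for the others. The procedure returns the same output for $r_\omega$ and $r_{-\omega}$. In at least half of the strings $S_\omega(y)\ge cs^{\beta-1}$. By (\ref{label}), the two true labellings differ on a set of volume at least $cs^{\beta-1}$. This proves the lower bound.

For the upper bound, run the algorithm of Section~\ref{sec:alg} with $\rho=s=\delta^{1/(\beta-1)}$ and all $\pi_{j,z}=1$. It is then deterministic, and the proof of Theorem~\ref{upper} applies with $Z=0$. By Step 5 of that proof, the cost is $\lesssim s^{-d/(\beta-1)}+s^{1-d}\lesssim\delta^{-(d-1)/(\beta-1)}$.
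\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{shadow}}
\begin{proof}
The description of transversality in Step 1 is due to Ma\~n\'e (1977).

{\bf Step 1.} Let $(z_t)_{t\in\Z}$ be an orbit of $F_{r_0}$ and $A_t=DF_{r_0}(z_t)$. We claim that every bounded solution of
\begin{align}\label{adjoint}
\psi_{t-1}=A_t^\top\psi_t
\end{align}
is zero. If $v_{t+1}=A_tv_t$, then $\langle\psi_{t-1},v_t\rangle$ does not depend on $t$. If $v_0$ is tangent to the stable manifold through $z_0$, then $v_t\to0$ as $t\to\infty$. If it is tangent to the unstable manifold, then $v_t\to0$ as $t\to-\infty$. So $\psi_{-1}$ is orthogonal to both tangent spaces, and it vanishes by {\bf A2}.

{\bf Step 2.} We claim that there is an arbitrarily large integer $k$ with the following property. If $\|p-r_0\|_{C^2}\le1/k$, if $z_{-k},\dots,z_k$ has defect at most $1/k$, and if $A_t=DF_p(z_t)$, then every solution $\psi_{-k},\dots,\psi_k$ of (\ref{adjoint}) satisfies
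\begin{align}\label{growth}
|\psi_0|\le\tfrac14\big(|\psi_{-k}|+|\psi_k|\big).
\end{align}
Otherwise, for each large $k$ there is a counterexample with $|\psi_0|=1$ and $|\psi_{\pm k}|<4$. Let $M_k=\max_t|\psi_t|$, attained at $t_k$. If $M_k$ is bounded along a subsequence, a diagonal limit gives a nonzero bounded solution of (\ref{adjoint}) along an orbit of $F_{r_0}$. If $M_k\to\infty$, then $k-|t_k|\to\infty$, because the $A_t$ and their inverses are bounded. Moving the time origin to $t_k$ and dividing by $M_k$, we obtain such a solution again. Both cases contradict Step 1. Fix $k$, and take $\eta_0,\Delta_0\le1/k$.

{\bf Step 3.} Let $z_0,\dots,z_N$ be as in the lemma, and $A_t=DF_p(z_t)$. Take arbitrary vectors $\psi_0,\dots,\psi_{N-1}$. Put $\psi_{-1}=\psi_N=0$ and $\zeta_t=\psi_{t-1}-A_t^\top\psi_t$ for $0\le t\le N$. For $k\le t\le N-k$, compare $\psi$ with the solution of (\ref{adjoint}) that agrees with it at time $t$. Then (\ref{growth}) gives
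\[
|\psi_t|\le\tfrac14\big(|\psi_{t-k}|+|\psi_{t+k}|\big)+C\sum_{|j-t|\le k}|\zeta_j|.
\]
For the other $t$, the last term alone bounds $|\psi_t|$, because $\psi_{-1}=\psi_N=0$. Summing over $t$ gives $\sum_t|\psi_t|\le L\sum_t|\zeta_t|$, with $L$ independent of $N$. The map $\psi\mapsto\zeta$ is the adjoint of $v\mapsto(v_{t+1}-A_tv_t)_{0\le t<N}$. So (a) follows by duality for finite sequences, and by a diagonal argument for infinite ones.

{\bf Step 4.} By (\ref{modulus}), we may decrease $\eta_0$ and $\Delta_0$ so that $\mu(2L\Delta_0)\le1/(2L)$. Put $z^{(0)}=z$. Suppose that $z^{(j)}$ has defect at most $2^{-j}\Delta$ and that $\|z^{(j)}-z\|\le2L\Delta(1-2^{-j})$. Apply (a), with the matrices $DF_p(z_t)$, to $e_t=z^{(j)}_{t+1}-F_p(z_t^{(j)})$, and put $z^{(j+1)}=z^{(j)}-v$. Then $\|v\|\le2^{-j}L\Delta$, and
\[
z^{(j+1)}_{t+1}-F_p(z_t^{(j+1)})=F_p(z_t^{(j)})-F_p(z^{(j)}_t-v_t)-DF_p(z_t)v_t
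\]
has norm at most $\mu(2L\Delta_0)\|v\|\le2^{-j-1}\Delta$. By induction the sequences $z^{(j)}$ converge to an orbit within $2L\Delta$ of $z$. This proves (b).
\end{proof}

\end{document}
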